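# THE COST OF DECREASING THE RESIDUAL FOR A CLASS OF VARIANT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $u^*\in\mathbb R^n$ with
$$Q(u^*)\in\Omega,\qquad \langle v-Q(u^*),u^*\rangle\ge 0,\qquad\forall v\in\Omega,$$
where $\Omega$ is closed and convex, $\alpha>0$, and $Q-\alpha I$ is monotone and Hölder continuous with exponent $\nu$. Up to factors depending on $\nu$, we determine how many evaluations of $Q$ are needed to multiply a given residual by $1-\theta$, $0<\theta\le1/2$. The count is for the worst case over all dimensions and sets $\Omega$, and for methods that know the constants of the class. If $\nu>1/3$, a bounded number of evaluations always gives some decrease. If $\nu\le1/3$, any strict decrease costs as much as halving the residual, even for randomized methods. The same threshold holds for gradient operators. We also prove that the self-adaptive projection method of Bnouhachem, Noor, Khalfaoui and Sheng converges for all such problems if and only if $\nu>1/2$.

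*Mathematics subject classification:* 90C33, 49J40, 90C60.

*Keywords and phrases:* Variational inequalities, projection method, Hölder continuity, lower bounds.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, with projection $P_\Omega$, and let $Q:\mathbb R^n\to\mathbb R^n$. The variant variational inequality asks for a vector $u^*$ with
$$Q(u^*)\in\Omega,\qquad \langle v-Q(u^*),u^*\rangle\ge0,\qquad\forall v\in\Omega. \tag{1.1}$$
For $\Omega=\{0\}$ this is the equation $Q(u^*)=0$. In general, for any $\beta>0$, the solutions are the zeros of
$$r(u,\beta):=\frac1\beta\{Q(u)-P_\Omega[Q(u)-\beta u]\}.$$

Following Goldstein's projection method [8] and self-adaptive rules such as that of [11], Bnouhachem, Noor, Khalfaoui and Sheng [4] proposed the iteration
$$u^{k+1}=u^k-r(u^k,\beta_{k+1}), \tag{1.2}$$
where $\beta_{k+1}$ is the first of the numbers $\gamma_k,\gamma_k/\mu,\gamma_k/\mu^2,\dots$ for which
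$$\|Q(u^k)-Q(u^{k+1})\|^2\le(2-\delta)\beta_{k+1}\langle u^k-u^{k+1},Q(u^k)-Q(u^{k+1})\rangle. \tag{1.3}$$
Here $\mu,\delta\in(0,1)$ and $\gamma_0=\beta_0>0$. For $k\ge1$, the number $\gamma_k$ is either $\beta_k$ or $\beta_k/(1+\eta_k)$, with $\eta_k\ge0$ and $\sum\eta_k<\infty$. (A second operator $T$ appears in [4]. We take $T=I$, for the reason given in Section 6.)

For strongly monotone Lipschitz $Q$, Theorem 4.1 of [4] bounds each residual in terms of the preceding one, and Theorem 4.2 deduces convergence. When $\Omega=\{0\}$, the test (1.3) forces $\|Q(u^k)\|$ to decrease at every iteration. Since the Lipschitz constant does not enter the method, one may ask how much continuity these properties require. We answer this for the convergence of (1.2)–(1.3). For the decrease of the residual, we answer it for all methods that access $Q$ through its values.

Our standing assumption is that, for some $\alpha,L>0$ and $0<\nu\le1$,
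$$Q=\alpha I+M,\qquad M\text{ is monotone},\qquad \|M(x)-M(y)\|\le L\|x-y\|^\nu,\quad\forall x,y\in\mathbb R^n. \tag{1.4}$$
We call this the *general case*. In the *potential case*, $Q$ is moreover known to be a gradient, as in the least distance problem of [4]. The residual vectors at $u$ are the elements of
$$B(u):=\{Q(u)-p:\ p\in\Omega,\ \langle v-p,u\rangle\ge0\ \ \forall v\in\Omega\}.$$
Thus (1.1) reads $0\in B(u^*)$. Every step (1.2) supplies a residual vector at the new iterate. If $\Omega=\{0\}$, the only residual vector at $u$ is $Q(u)=\beta r(u,\beta)$.

Suppose that $w^0\in B(u^0)$ is given, with $\|w^0\|=g>0$, and put
$$\kappa:=\frac{L}{\alpha^\nu g^{1-\nu}},\qquad \sigma:=\max\Big\{0,\frac{3\nu-1}2\Big\},\qquad q:=\begin{cases}2/(1+\nu)&\text{in the general case},\\ 2/(1+3\nu)&\text{in the potential case}.\end{cases}$$
Consider the task of finding $u$ and $w\in B(u)$ with $\|w\|\le(1-\theta)g$, where $0<\theta\le1/2$ and $\alpha,L,\nu$ are known. Our main result (Theorems 4.1 and 5.1) is that, in the worst case over $n$, $\Omega$ and $Q$, the number of evaluations required, including the one at $u^0$, is
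$$1+(\kappa\,\theta^\sigma)^q \tag{1.5}$$
up to factors depending only on $\nu$.

For $\nu>1/3$, a bounded number of evaluations therefore gives a relative decrease of order $\min\{1,\kappa^{-2/(3\nu-1)}\}$, and this order is optimal. For $\nu\le1/3$, the cost (1.5) does not depend on $\theta$. In high dimension, every method can then be made to generate order $\kappa^q$ points, none of which has a smaller residual than $u^0$, although a constant multiple of that number suffices to halve the residual.

The method (1.2)–(1.3) itself has a different threshold. It converges for all problems satisfying (1.4) exactly when $\nu>1/2$ (Theorems 4.2 and 5.2).

Upper bounds under Hölder continuity are given in [12, 16, 20] for monotone operators and in [6, 7] for gradients. A self-adaptive method for non-Lipschitz operators is analyzed in [18]. Lower bounds such as those of [10, 13, 14] concern the error attainable from a given initial distance, and they do not exclude a cheap small improvement of the residual. Complete stagnation of the residual is classical for GMRES on general linear systems [9], but it cannot occur for a strongly monotone linear operator. To our knowledge, the dependence on $\theta$ in (1.5) for $\nu<1$, and stagnation of all methods under strong monotonicity, are new.

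The upper bound combines known tools, which are credited where they are used. The lower bound uses a hidden chain of directions as in [13], randomized in the manner of [19]. Its new feature is a superposition of rescaled chains that penalizes progress at every scale.

## 2. Preliminaries

This section collects the facts about projections that we need, followed by a procedure for approaching the solution of a regularized problem. We write $t_+=\max\{t,0\}$. The symbol $C$ denotes absolute constants, and $C_\nu$ denotes constants depending only on $\nu$.

Let $\varphi(u):=\sup_{v\in\Omega}\langle -v,u\rangle$. Then $B=Q+\partial\varphi$. The map
$$\Pi_\beta(y):=y+\beta^{-1}P_\Omega[-\beta y]$$
is the proximal map of $\varphi/\beta$. It is nonexpansive, and
$$x=\Pi_\beta(y)\iff \beta(y-x)\in\partial\varphi(x). \tag{2.1}$$
If $F:\mathbb R^n\to\mathbb R^n$ is continuous and strongly monotone, then $F+\partial\varphi$ has exactly one zero. For these facts see [3]. In particular, (1.1) has a unique solution $u^*$. Since $u-r(u,\beta)=\Pi_\beta(u-Q(u)/\beta)$, we also have
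$$\beta r(u,\beta)-Q(u)\in\partial\varphi(u-r(u,\beta)). \tag{2.2}$$

LEMMA 2.1. *If $w\in B(u)$, then $\alpha\|u-u^*\|\le\|w\|$ and $\beta\|r(u,\beta)\|\le\|w\|$ for all $\beta>0$.*

*Proof.* The first inequality follows from the strong monotonicity of $B$. By (2.2) and the monotonicity of $\partial\varphi$, we have $\langle w-\beta r(u,\beta),r(u,\beta)\rangle\ge0$, which gives the second. □

LEMMA 2.2. [4, Lemma 3.2] *For every $u$, the function $\beta\mapsto\|r(u,\beta)\|$ is nonincreasing and the function $\beta\mapsto\beta\|r(u,\beta)\|$ is nondecreasing.*

The next lemma treats Hölder continuity as Lipschitz continuity with an additive error, as in [7, 16].

LEMMA 2.3. *Let $F$ be strongly monotone with modulus $m$, and suppose that*
$$\|F(x)-F(y)\|\le L\|x-y\|^\nu+2m\|x-y\|,\qquad\forall x,y\in\mathbb R^n.$$
*In the potential case, suppose also that $F=\nabla f$. Let $x^*$ be the zero of $F+\partial\varphi$. Given $x^0$ and $\varepsilon>0$, one can compute $x$ with*
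$$\|x-x^*\|\le\tfrac1{16}\|x^0-x^*\|+\varepsilon$$
*using at most $C(1+K)^q$ evaluations of $F$, where $K=L\varepsilon^{\nu-1}/m$.*

*Proof.* It is enough to obtain $6\varepsilon$ in place of $\varepsilon$. Put $R=\|x^0-x^*\|$ and $N=(K+2)^q$. In the general case let $s=\varepsilon N^{-1/2}$ and $\Lambda=mN$. In the potential case let $s=\varepsilon N^{-3/2}$ and $\Lambda=mN^2$. In both cases
$$Ls^{\nu-1}+2m\le m(K+2)(\varepsilon/s)^{1-\nu}=\Lambda,$$
and hence
$$\|F(x)-F(y)\|\le\Lambda\max\{\|x-y\|,s\}. \tag{2.3}$$

In the general case we repeat Tseng's step [17]:
$$y=\Pi_{2\Lambda}\Big(x-\frac{F(x)}{2\Lambda}\Big),\qquad x^+=y-\frac{F(y)-F(x)}{2\Lambda}.$$
By (2.1), $2\Lambda(x-x^+)\in(F+\partial\varphi)(y)$. Using (2.3) and $N\ge2$, we get
$$\begin{aligned}\|x^+-x^*\|^2&=\|x-x^*\|^2+\|x^+-y\|^2-\|x-y\|^2-2\langle x-x^+,y-x^*\rangle\\&\le\|x-x^*\|^2+\tfrac14s^2-\tfrac34\|x-y\|^2-\tfrac1N\|y-x^*\|^2\\&\le\big(1-\tfrac1{2N}\big)\|x-x^*\|^2+\tfrac14s^2.\end{aligned}$$
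After $\lceil12N\rceil$ steps, the squared distance is at most $e^{-6}R^2+\varepsilon^2/2$.

In the potential case we use the accelerated scheme of [2]. With $z^0=x^0$ and $\lambda_k=2/(k+2)$, let
$$y^k=(1-\lambda_k)x^k+\lambda_kz^k,\qquad z^{k+1}=\Pi_{\lambda_k\Lambda}\Big(z^k-\frac{F(y^k)}{\lambda_k\Lambda}\Big),\qquad x^{k+1}=(1-\lambda_k)x^k+\lambda_kz^{k+1}.$$
Normalize $\Phi=f+\varphi$ by $\Phi(x^*)=0$. The function $\ell(x)=f(y^k)+\langle F(y^k),x-y^k\rangle+\varphi(x)$ is convex and is at most $\Phi$. Integrating (2.3) gives $\Phi(x)\le\ell(x)+\frac\Lambda2(\|x-y^k\|^2+s^2)$. Therefore
$$\Phi(x^{k+1})\le(1-\lambda_k)\Phi(x^k)+\lambda_k\Big[\ell(z^{k+1})+\frac{\lambda_k\Lambda}2\|z^{k+1}-z^k\|^2\Big]+\frac{\Lambda s^2}2,$$
where the first term on the right is absent for $k=0$. The point $z^{k+1}$ minimizes the strongly convex expression in brackets, so the bracket is at most
$$\frac{\lambda_k\Lambda}2\big(\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2\big).$$
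Divide by $\lambda_k^2$ and sum, using $(1-\lambda_k)/\lambda_k^2\le1/\lambda_{k-1}^2$. This yields
$$\frac m2\|x^k-x^*\|^2\le\Phi(x^k)\le\frac{2\Lambda R^2}{(k+1)^2}+\frac{k\Lambda s^2}2.$$
For $k=\lceil32N\rceil$, the squared distance is at most $R^2/256+33\varepsilon^2$. □

## 3. A Residual-reducing Method

We now describe a method that attains (1.5), and estimate its cost and its error. It approximates one proximal step for $B$, with a parameter $t$ controlling the length of the step.

ALGORITHM 3.1.

*Step 0.* Given $u$, a nonzero $w\in B(u)$ and $t\in(0,1]$, set
$$\beta:=\alpha/t,\qquad \xi:=\nu\sqrt t\,\|w\|/55,\qquad a^0:=u,\qquad x^0:=u-w/\beta,\qquad i:=0.$$

*Step 1.* Put $b_i:=2^i\beta$ and $F_i(x):=Q(x)+b_i(x-a^i)$. Apply Lemma 2.3 to $F_i$, starting at $x^i$, with $m=b_i$ and $\varepsilon=2^{-\nu i}\xi/b_i$. Call the result $x^{i+1}$.

*Step 2.* If $L>b_i^\nu\xi^{1-\nu}$, set $a^{i+1}:=(a^i+x^{i+1})/2$ and $i:=i+1$, and go to Step 1.

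*Step 3.* Return
$$u^+:=\Pi_{\alpha+b_i}\Big(\frac{b_ia^i-M(x^{i+1})}{\alpha+b_i}\Big),\qquad w^+:=M(u^+)-M(x^{i+1})+b_i(a^i-u^+).$$

By (2.1), the output satisfies $w^+\in B(u^+)$.

REMARK 3.1. Steps 1 and 2 are the recursive regularization of Allen-Zhu [1], applied to monotone operators by Chen and Luo [5]. Relative errors in proximal steps are used, for example, in [15]. Here the choice of $x^0$ permits an additive error of order $\sqrt t\,\|w\|$, although the resulting decrease is only of order $t\|w\|$.

Below, $l$ denotes the last value of $i$.

LEMMA 3.1. *Algorithm 3.1 terminates, and the number of evaluations of $Q$ is at most*
$$C_\nu\big(1+L\alpha^{-\nu}\|w\|^{\nu-1}t^{(3\nu-1)/2}\big)^q.$$

*Proof.* Let
$$K_0=L\beta^{-\nu}\xi^{\nu-1}=(55/\nu)^{1-\nu}L\alpha^{-\nu}\|w\|^{\nu-1}t^{(3\nu-1)/2}.$$
The loop ends as soon as $2^{-\nu i}K_0\le1$, so $l\le1+\nu^{-1}\log_2(1+K_0)$. At stage $i$, the number $K$ of Lemma 2.3 equals $2^{-\nu^2i}K_0$. Summing $C(1+2^{-\nu^2i}K_0)^q$ over $i\le l$, and adding the two evaluations of Step 3, gives the bound. □

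LEMMA 3.2. *Let $y^i$ be the zero of $B_i:=F_i+\partial\varphi$. The vector $e:=w^++\beta(u^+-u)$ belongs to $B_0(u^+)$ and satisfies*
$$\|e\|\le\tfrac14\beta\|x^0-y^0\|+\tfrac15\sqrt t\,\|w\|. \tag{3.1}$$

*Proof.* The inclusion follows from $w^+\in B(u^+)$. Put $d_i=\|x^{i+1}-y^i\|$. For $i<l$ we have $B_{i+1}(x)=B_i(x)+b_i(x-x^{i+1})$, so $b_i(x^{i+1}-y^{i+1})\in B_i(y^{i+1})$. Monotonicity gives $\langle x^{i+1}-y^{i+1},y^{i+1}-y^i\rangle\ge0$, whence
$$\|x^{i+1}-y^{i+1}\|\le d_i,\qquad\|y^{i+1}-y^i\|\le d_i. \tag{3.2}$$
Let $e^i=b_i(a^i-y^i)+\beta(y^i-u)$. Then $e^0=0$ and
$$e^{i+1}-e^i=b_i(x^{i+1}-y^{i+1})-(b_i-\beta)(y^{i+1}-y^i).$$
Thus $\|e^l\|\le2\sum_{i<l}b_id_i$.

By the stopping rule, $Ls^\nu\le\max\{b_ls,\xi\}$ for all $s\ge0$. Put $A=\max\{b_ld_l,\xi\}$. Replacing $x^{l+1}$ by $y^l$ in the formula for $u^+$ produces $y^l$. Since $\Pi_{\alpha+b_l}$ is nonexpansive, we obtain successively
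$$\|M(x^{l+1})-M(y^l)\|\le A,\qquad b_l\|u^+-y^l\|\le A,\qquad\|M(u^+)-M(y^l)\|\le A.$$
Now $e=e^l+M(u^+)-M(x^{l+1})-(b_l-\beta)(u^+-y^l)$. Hence
$$\|e\|\le3\Sigma+3\xi,\qquad\text{where }\Sigma:=\sum_{i\le l}b_id_i.$$
Lemma 2.3, (3.2) and the bound $\sum_{i\ge0}2^{-\nu i}\le2/\nu$ give
$$\Sigma\le\tfrac1{16}\beta\|x^0-y^0\|+\tfrac18\Sigma+2\xi/\nu.$$
Therefore $\|e\|\le\frac3{14}\beta\|x^0-y^0\|+11\xi/\nu$, which implies (3.1). □

## 4. Convergence Analysis

This section contains the two positive results. The first is the upper bound in (1.5).

THEOREM 4.1. *Assume (1.4). The output of Algorithm 3.1 satisfies*
$$\|w^+\|^2\le(1-t/5)\|w\|^2. \tag{4.1}$$
*Consequently, given $\alpha,L,\nu$, a number $0<\theta\le1/2$ and $w^0\in B(u^0)$ with $\|w^0\|=g>0$, a deterministic method finds $u$ and $w\in B(u)$ with $\|w\|\le(1-\theta)g$ in at most $C_\nu\big(1+(\kappa\theta^\sigma)^q\big)$ evaluations of $Q$.*

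*Proof.* Let $\bar w=\beta(u-u^+)$, so that $e=w^+-\bar w$ and $\beta(x^0-u^+)=\bar w-w$. Strong monotonicity of $B_0$ gives $\beta\|u^+-y^0\|\le\|e\|$. Hence $\beta\|x^0-y^0\|\le\|w-\bar w\|+\|e\|$, and (3.1) yields
$$\|e\|\le\tfrac13\|w-\bar w\|+\tfrac4{15}\sqrt t\,\|w\|,\qquad\text{so}\qquad \|e\|^2\le\tfrac12\|w-\bar w\|^2+\tfrac4{25}t\|w\|^2.$$
Strong monotonicity of $B$ gives $\langle w-w^+,\bar w\rangle\ge t\|\bar w\|^2$. Therefore
$$\begin{aligned}\|w^+\|^2-\|w\|^2&=\|e\|^2-\|w-\bar w\|^2-2\langle w-w^+,\bar w\rangle\\&\le\tfrac4{25}t\|w\|^2-\big(\tfrac12\|w-\bar w\|^2+2t\|\bar w\|^2\big).\end{aligned}$$
By the Cauchy–Schwarz inequality, the expression in parentheses is at least $\|w\|^2/(2+\frac1{2t})\ge\frac25t\|w\|^2$. This proves (4.1).

Take $t=\theta$ if $\nu>1/3$, and $t=1$ otherwise. In both cases $t^{(3\nu-1)/2}=\theta^\sigma$. Repeat Algorithm 3.1 until the residual is at most $(1-\theta)g$. Twenty calls suffice, because $(1-t/5)^{10}\le\exp(-2\theta)\le1-\theta$. Each call starts with $\|w\|\ge g/2$, so Lemma 3.1 gives the stated cost. □

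The second result extends the convergence theorem of [4].

THEOREM 4.2. *Assume (1.4) with $\nu>1/2$. Then the search for $\beta_{k+1}$ in (1.2)–(1.3) always terminates, and $u^k\to u^*$.*

*Proof.* We may assume that no iterate equals $u^*$. Suppose that $\beta\ge4\alpha$ is rejected at $u^k$, and write $r=r(u^k,\beta)$. Failure of (1.3) implies
$$\sqrt{\alpha\beta}\,\|r\|\le\|Q(u^k)-Q(u^k-r)\|\le L\|r\|^\nu+\alpha\|r\|,$$
and hence
$$\beta^{\nu-1/2}\,(\beta\|r(u^k,\beta)\|)^{1-\nu}\le2L/\sqrt\alpha. \tag{4.2}$$
By Lemma 2.2, the left side tends to infinity with $\beta$. So the search terminates.

Put $g_k=\beta_{k+1}\|u^k-u^{k+1}\|$. By (2.2),
$$w^{k+1}:=\beta_{k+1}(u^k-u^{k+1})-\big(Q(u^k)-Q(u^{k+1})\big)\in B(u^{k+1}).$$
Lemma 2.1, (1.3) and strong monotonicity give
$$g_{k+1}^2\le\|w^{k+1}\|^2\le(1-\delta\alpha/\beta_{k+1})\,g_k^2. \tag{4.3}$$
Suppose that $\inf_kg_k>0$. Whenever $\beta_{k+1}>\beta_k$, the value $\beta=\mu\beta_{k+1}$ was rejected, and $\beta\|r(u^k,\beta)\|\ge\mu g_k$ by Lemma 2.2. Thus (4.2) shows that $\{\beta_k\}$ is bounded. Then (4.3) gives $g_k\to0$, a contradiction.

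So the nonincreasing sequence $\{g_k\}$ tends to zero, and $\alpha\|u^{k+1}-u^*\|\le\|w^{k+1}\|\le g_k$ completes the proof. □

## 5. Examples and Lower Bounds

We now construct operators showing that both theorems of Section 4 are sharp.

For the first example, $\Omega=\{0\}$, $u^0=0$ and $Q(u^0)=(-g,0,\dots,0)$. A *method* knows these data, the numbers $\alpha,L,\nu,\theta$, and which of the two cases is considered. It generates points $u^1,u^2,\dots$, each depending on a random seed and on the values of $Q$ at the earlier points. Its output counts as one of these points.

THEOREM 5.1. *Let $\alpha,L,g>0$, $0<\nu\le1$ and $0<\theta\le1/2$. Suppose that*
$$d:=\big\lfloor(10^{-5}\kappa\theta^\sigma)^q\big\rfloor\ge1\qquad\text{and}\qquad n>160d^5.$$
*For every method there is an operator $Q$ on $\mathbb R^n$ satisfying (1.4), with the above value at $u^0$, such that with probability at least $9/10$,*
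$$\|Q(u^k)\|>(1-\theta)g,\qquad k=1,\dots,d.$$
*If $\nu\le1/3$, the conclusion holds in the stronger form*
$$\|Q(u^k)\|\ge g,\qquad k=1,\dots,d.$$
*In the potential case, $Q$ is a gradient. For deterministic methods, $n>2d$ suffices.*

Replacing $Q(u)$ by $gQ(\alpha u/g)$ reduces the theorem to $\alpha=g=1$ and $L=\kappa$, which we now assume. The proof needs three lemmas.

Let $\Delta=\{y\in\mathbb R^d:\ y\ge0,\ \sum y_i\le1\}$. We define a map $\Theta:\mathbb R^d\to\mathbb R^d$ and a number $h$. In the general case, $h=1$ and
$$m_0=(\max_iy_i-1)_+,\qquad m_i=\max\{m_{i-1},y_i\},\qquad\Theta_i(y)=m_i-m_{i-1}.$$
In the potential case, $h=d$ and $\Theta(y)=P_\Delta[y-(0,1,\dots,d-1)]$.

LEMMA 5.1. *The map $\Theta$ has the following properties.*

*(a) It takes values in $\Delta$, is monotone, and is Lipschitz with constant $2$. In the potential case it is a gradient.*

*(b) If $\max_iy_i\le0$, then $\Theta(y)=0$. If $\max_iy_i\ge h$, then $\sum_i\Theta_i(y)=1$.*

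*(c) If $y_i\le y_k$ for all $i>k$, then $\Theta(y)$ consists of the $k$-dimensional version of $\Theta$ at $(y_1,\dots,y_k)$, followed by zeros.*

*Proof.* In the general case, $S:=\sum_i\Theta_i(y)=m_d-m_0=\min\{(\max_iy_i)_+,1\}$. This gives $\Theta(y)\in\Delta$ and (b), and (c) follows from the definition.

Take a second vector $y'$, mark its quantities by primes, and put $\chi_i=m_i-m_i'$. We have $y_i\le m_i$, with equality when $\Theta_i>0$. Hence
$$\langle\Theta-\Theta',y-y'\rangle\ge\sum_{i=1}^d(\chi_i-\chi_{i-1})\chi_i=\tfrac12\|\Theta-\Theta'\|^2+\tfrac12(S-S')^2+\chi_0(S-S').$$
The last term is nonnegative, because $m_0$ and $S$ are both nondecreasing functions of $\max_iy_i$. This proves (a).

In the potential case, (a) is a standard property of projections. Explicitly, $\Theta_i(y)=(y_i-i+1-\lambda)_+$, where $\lambda\ge0$ is the least number for which these terms have sum at most $1$. This gives (b). Under the hypothesis of (c), whenever the $k$-th term is at most $1$, all later terms vanish. They therefore do not affect $\lambda$, and (c) follows. □

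Write $u=(z,x)\in\mathbb R\times\mathbb R^{n-1}$. Let $v_1,\dots,v_d\in\mathbb R^{n-1}$ be orthonormal vectors, to be chosen later. Put
$$\varepsilon=\frac1{2d^{3/2}},\qquad \rho_j=\frac{8^{-j}}{32h\sqrt d},\qquad \tau(z)=\int_0^z2\min\{s_+,1\}\,ds,\qquad\psi(x)=\sqrt{1+\|x\|^2}.$$
For $j\ge0$ and $1\le i\le d$, define the convex functions
$$c_i^j(u)=2h\,\tau(4^jz)-1+\langle v_i,x/\rho_j\rangle+(d+1-i)\,\varepsilon\,\psi(x/\rho_j).$$
With $c^j=(c_1^j,\dots,c_d^j)$ and $J\in\{0,1,2,\dots\}\cup\{\infty\}$, set
$$G^j(u)=\frac{16^{-j}}{4h}\sum_{i=1}^d\Theta_i(c^j(u))\,\nabla c_i^j(u),\qquad G=\sum_{j=0}^JG^j,\qquad Q(u)=u-(1,0)+G(u). \tag{5.1}$$
Abbreviate $\Theta_i^j=\Theta_i(c^j(u))$, $S_j=\sum_i\Theta_i^j$ and $A_j=8\sqrt d\,2^{-j}$. Then $G^j=(E_j,H_j)$, where
$$E_j=\min\{z_+,4^{-j}\}\,S_j,\qquad H_j=A_j\sum_{i=1}^d\Theta_i^j\big(v_i+(d+1-i)\,\varepsilon\,(\nabla\psi)(x/\rho_j)\big). \tag{5.2}$$
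The map $\nabla\psi$ is nonexpansive and has norm at most $1$. Thus $0\le E_j\le4^{-j}$ and $\|H_j\|\le\frac32A_j$, so the series in (5.1) converges uniformly.

LEMMA 5.2. *The map $G$ is monotone, $G(0)=0$, and $G$ is a gradient in the potential case. Moreover, with $s=32h\sqrt d\,\|u-u'\|>0$,*
$$\|G(u)-G(u')\|\le256\sqrt d\,\min\{1,\ s^{1/3},\ 4^Js\}. \tag{5.3}$$

*Proof.* Convexity of the $c_i^j$ and $\Theta\ge0$ imply
$$\langle G^j(u)-G^j(u'),u-u'\rangle\ge\frac{16^{-j}}{4h}\big\langle\Theta(c^j(u))-\Theta(c^j(u')),\,c^j(u)-c^j(u')\big\rangle\ge0.$$
Since $c_i^j(0)\le-1+d\varepsilon<0$, we have $G(0)=0$. If $\Theta$ is a gradient, then so is each $G^j$ by the chain rule, and so is their uniformly convergent sum.

Let $t=\|u-u'\|$. The three nonconstant terms of $c^j$ give
$$\|c^j(u)-c^j(u')\|\le4h\sqrt d\,4^jt+\frac t{\rho_j}+\frac{d^{3/2}\varepsilon t}{\rho_j}\le\frac{2t}{\rho_j}.$$
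So the vector $\Theta^j$ changes by at most $4t/\rho_j$ between $u$ and $u'$. By (5.2),
$$\|H_j(u)-H_j(u')\|\le A_j\big(4(1+d^{3/2}\varepsilon)+d\varepsilon\big)\frac t{\rho_j}\le\frac{7A_jt}{\rho_j},$$
$$|E_j(u)-E_j(u')|\le t+4^{-j}\sqrt d\,\frac{4t}{\rho_j}\le\frac{A_jt}{\rho_j}.$$
Together with the bounds on $E_j$ and $H_j$, these estimates yield
$$\|G^j(u)-G^j(u')\|\le8A_j\min\{1,t/\rho_j\}=64\sqrt d\,\min\{2^{-j},4^js\}.$$
The sum of $\min\{2^{-j},4^js\}$ over $j\le J$ is at most $2$, and at most $\frac434^Js$. Splitting it according to whether $8^js\ge1$ shows that it is also at most $(2+\frac43)s^{1/3}$. This proves (5.3). □

For $1\le k\le d$, call $u=(z,x)$ *$k$-blind* if
$$|\langle v_i,x\rangle|\le\tfrac12\varepsilon\|x\|\qquad\text{for all }i\ge k.$$
This condition is unchanged when $x$ is rescaled, so it controls all the terms of (5.1) at once. Let $Q^{(k)}$ be defined by (5.1), but with only $c_1^j,\dots,c_k^j$ and the $k$-dimensional version of $\Theta$, all constants being unchanged. Then $Q^{(k)}$ does not depend on $v_{k+1},\dots,v_d$.

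LEMMA 5.3. *If $u$ is $k$-blind, then $Q(u)=Q^{(k)}(u)$ and*
$$\|Q(u)\|^2\ge1-3\cdot4^{-J},$$
*where $4^{-\infty}=0$.*

*Proof.* Put $x'=x/\rho_j$. For $i>k$ we have
$$c_k^j(u)-c_i^j(u)\ge\varepsilon\psi(x')-\varepsilon\|x'\|>0.$$
Lemma 5.1(c) gives the first assertion. If $z\ge4^{-j}$, then $\tau(4^jz)\ge1$ and $c_k^j(u)\ge2h-1\ge h$. By Lemma 5.1(b),
$$S_j=1\qquad\text{whenever }z\ge4^{-j}. \tag{5.4}$$

Write $G(u)=(E,H)$. The first component of $Q(u)$ is $z-1+E$. It has modulus at least $1$ if $z\le0$, where $E=0$, and also if $z\ge2$. We may therefore assume that $0<z<2$.

Put $W=\sum_{j\le J}2^{-j}S_j$. Since $\min\{z,4^{-j}\}\le\sqrt z\,2^{-j}$, we have
$$2E\le2\sqrt z\,W\le z+W^2.$$
Taking the inner product of $H$ with the unit vector $d^{-1/2}\sum_iv_i$ and using (5.2), we get
$$\|H\|\ge\sum_{j\le J}A_jS_j\,(d^{-1/2}-d\varepsilon)=4W.$$
Finally, $\langle G(u),u\rangle\ge0$ by Lemma 5.2. Consequently,
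$$\|Q(u)\|^2=1-2(z+E)+\|u+G(u)\|^2\ge1-2(z+E)+\|H\|^2\ge1-3z+15W^2.$$
If $z<4^{-J}$, this proves the claim. Otherwise, let $j\ge0$ be least with $4^{-j}\le z$. Then $j\le J$, and (5.4) gives $W^2\ge4^{-j}>z/4$. In this case $\|Q(u)\|>1$. □

*Proof of Theorem 5.1.* We first choose $J$ and verify (1.4). In both cases $h^\nu d^{(1+\nu)/2}=d^{1/q}$.

If $\nu\le1/3$, take $J=\infty$. Since $\min\{1,s^{1/3}\}\le s^\nu$, (5.3) shows that $G$ has $\nu$-Hölder constant at most $8192\,d^{1/q}\le\kappa$. By Lemma 5.3, $\|Q(u)\|\ge1$ at every $k$-blind point.

If $\nu>1/3$, take the least $J$ with $3\cdot4^{-J}\le\theta$. Then $4^J<12/\theta$, and
$$\min\{s^{1/3},4^Js\}\le s^{(1-\sigma)/3}(4^Js)^\sigma=4^{J\sigma}s^\nu\le12\,\theta^{-\sigma}s^\nu.$$
So the Hölder constant is at most $10^5\theta^{-\sigma}d^{1/q}\le\kappa$. At every $k$-blind point, $\|Q(u)\|\ge\sqrt{1-\theta}>1-\theta$.

It remains to choose the $v_i$ so that $u^k$ is $k$-blind for $k=1,\dots,d$. Consider the modified run in which the method receives $Q^{(k)}(u^k)$ as its $k$-th answer. In this run, $u^k=(z^k,x^k)$ depends only on the seed and on $v_1,\dots,v_{k-1}$. If each $u^k$ is $k$-blind, then Lemma 5.3 and induction show that the modified run is the actual run on $Q$.

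For a deterministic method, choose $v_k$ orthogonal to $x^1,\dots,x^k$ and to $v_1,\dots,v_{k-1}$. This is possible when $n-1\ge2d$, and it makes each $u^k$ $k$-blind.

For a randomized method, fix $d$ disjoint groups of $160d^4$ coordinates of $\mathbb R^{n-1}$. Independently for each $i$, let $v_i$ be a uniformly random coordinate vector from the $i$-th group. At most $4/\varepsilon^2=16d^3$ coordinates of $x^k$ exceed $\frac12\varepsilon\|x^k\|$ in modulus. Since $x^k$ is independent of $v_k,\dots,v_d$, the point $u^k$ fails to be $k$-blind with probability at most
$$\frac{16d^3}{160d^4}=\frac1{10d}.$$
Hence all $d$ points are blind in the required sense with probability at least $9/10$. By averaging, some fixed choice of $v_1,\dots,v_d$ has this property with probability at least $9/10$ over the seed. □

Our second example shows that the exponent in Theorem 4.2 cannot be lowered.

THEOREM 5.2. *Let $\Omega=\{0\}\times\mathbb R\subset\mathbb R^2$. For every choice of $\beta_0,\mu,\delta$ and summable $\{\eta_k\}$, there are $\alpha,L>0$, an operator $Q$ satisfying (1.4) for all $0<\nu\le1/2$, and a starting point from which (1.2)–(1.3) converges to a point that does not solve (1.1).*

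*Proof.* Put $P=\prod_k(1+\eta_k)$, so that $\beta_{k'}\ge\beta_k/P$ for $k'\ge k$. Multiplying $Q$ and all the $\beta_k$ by the same positive number changes neither (1.2) nor (1.3), because $\Omega$ is a cone. We may therefore assume that $\beta_0=18P$.

For $u\in\mathbb R^2$, let $\rho=\|u\|$ and $c=\min\{(\rho-1)_+,1\}$, and let $u^\perp$ be the rotation of $u$ by $\pi/2$. Define
$$V(u)=3c\,u/\rho+(1-c^2)\,u^\perp,\qquad V(0)=0.$$
This map is bounded and Lipschitz. On a vector with radial component $a$ and angular component $b$, the quadratic form of its derivative equals $0$ for $\rho<1$, and $3b^2/\rho$ for $\rho>2$. For $1<\rho<2$ it equals
$$3a^2-2c\rho\,ab+(3c/\rho)\,b^2,$$
which is nonnegative because $c\rho^3\le9$. Hence $V$ is monotone.

Take $\alpha=1/(144P)$ and
$$Q(u)=\alpha u+(1,0)+\sum_{j\ge0}2^{-j}\big[V(4^ju-(4,0))+(3,0)\big].$$
Since $\sum_j2^{-j}\min\{1,4^jt\}\le4\min\{1,\sqrt t\}$, condition (1.4) holds with a single $L$ for all $\nu\le1/2$.

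On the axis $u=(z,0)$, the $j$-th summand varies only on $[2\cdot4^{-j},6\cdot4^{-j}]$, and these intervals are disjoint. The restriction of $Q$ to the axis has the following properties:

- it is locally Lipschitz for $z>0$, and $1\le Q_1(z,0)\le18$ for $0\le z\le5$;
- it is affine on $I_j=[3\cdot4^{-j},5\cdot4^{-j}]$, with derivative $(\alpha,2^j)$;
- $Q_1(z,0)=\alpha z+1$ for $z\le0$, so $u^*=(-1/\alpha,0)$.

Start at $u^0=(5,0)$. All trial points lie on the axis, and the iterates $u^k=(z_k,0)$ satisfy
$$z_{k+1}=z_k-Q_1(z_k,0)/\beta_{k+1}.$$
As long as $z_k>0$, the search terminates by local Lipschitz continuity, and $0<z_k-z_{k+1}\le18/\beta_{k+1}$.

Suppose that there is a first index $k^*$ with $z_{k^*}\le0$. We construct indices $k_0<k_1<\cdots$, all smaller than $k^*$, such that
$$z_{k_j}\ge5\cdot4^{-j},\qquad\beta_k\ge18\cdot4^j\quad\text{for all }k>k_j.$$
Take $k_0=0$. Given $k_j$, let $k\ge k_j$ be the first index with $z_k\le5\cdot4^{-j}$. The steps between $k_j$ and $k^*$ have length at most $4^{-j}$, so both $z_k$ and $z_{k+1}$ lie in $I_j$. The test (1.3) then gives $4^j\le2\alpha\beta_{k+1}$. All later parameters are thus at least $4^j/(2\alpha P)=18\cdot4^{j+1}$, and we can take $k_{j+1}=k+1$.

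There cannot be infinitely many indices below $k^*$. Hence $z_k>0$ for all $k$, and $z_k$ decreases to a nonnegative limit, which differs from $-1/\alpha$. □

## 6. Remarks

The exponent $1/3$ has the same origin in the two bounds. In (5.1), a displacement $z$ along the visible direction gains order $z$ in the squared residual. A transversal component of size $z^{1/2}$ cancels this gain, and monotonicity allows that component to vary over a transversal distance of order $z^{3/2}$. The ratio of these exponents is $1/3$. In Lemma 3.1, the same balance gives the factor $t^{(3\nu-1)/2}$, which makes short proximal steps cheaper only when $\nu>1/3$.

The restriction to $T=I$ cannot simply be dropped from the convergence statement. The operators $T=Q=-I$ satisfy the standing assumptions of [4]. With $\Omega=\{0\}$, the iteration there becomes $u^{k+1}=(1+1/\beta_{k+1})u^k$, which moves every nonzero point away from the solution. The identity (3.2) of [4] uses $Tu=u$.

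Finally, (1.5) is a statement about high dimension, and Algorithm 3.1 uses $\alpha$, $L$ and $\nu$. We have not determined the cost in a fixed small dimension, nor whether a self-adaptive method can attain (1.5) for all $\theta$ simultaneously. The lower bound applies to self-adaptive methods as well, since it holds even when the constants are known.
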